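# The Price of Exact Symplecticity: Polynomial versus Logarithmic Depth for Networks of Bounded Shear Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how deep an explicit symplectic network (SympNet) must be to approximate, uniformly within $\varepsilon$, a map of the torus $\mathbb T^{2d}$ given by one small generating function of class $C^{s+1}$. Layers may be arbitrarily wide. If their derivatives up to order $m\ge s$ are bounded by one, we prove that some maps require depth *polynomial* in $1/\varepsilon$. For $d\ge2$ and $s\ge5$, *logarithmic* depth suffices once the same layers are only required to preserve volume. In that range, symplectic layers also achieve nearly logarithmic depth if the error is measured in mean square. For layers with frequencies up to $\varepsilon^{-\beta/s}$, $0\le\beta\le2$, and first derivatives up to $1/\varepsilon$, we determine the worst-case depth to be $\varepsilon^{-(2-\beta)d/s+o(1)}$, for all $d\ge1$ and $s\ge5$. This confirms, for these classes, the depth gap between SympNets and generating function networks that Chen and Tao suggested. A polynomial lower bound also holds for tanh SympNets on $\mathbb R^{2d}$ with bounded weights and hidden states. The cause is symplectic rigidity: in Hofer's metric the errors of individual layers only add up, however chaotic their composition is.

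## 1. Introduction

Suppose a time series is produced by an unknown symplectic map $f$, through $z_{i+1}=f(z_i)$ with $z=(q,p)$ and $q,p$ of dimension $d$. To predict it, one iterates a learned map $g\approx f$. Chen and Tao (2021) showed that for integrable dynamics, under analyticity and non-resonance assumptions, the prediction error grows only linearly for a long time if $g$ is exactly symplectic and uniformly close to $f$. This article asks what it costs to build such a $g$.

There are two common designs. A generating function neural network (GFNN) uses an ordinary network for one scalar function, and obtains $g$ from an implicit equation. A SympNet (Jin et al., 2020) is explicit. It composes shears
$$(q,p)\mapsto(q,p+v(q)),\qquad (q,p)\mapsto(q+v(p),p),\tag{1}$$
in which every $v$ is a gradient. Without that condition the layers still preserve volume, and they are the coupling layers of Dinh et al. (2014).

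In the experiments of Chen and Tao, a five-layer GFNN outperformed much deeper SympNets. They suggested that SympNets generally need far more depth for high accuracy. General approximation theory gives reason to doubt this, because composition is often exponentially efficient.

**Example 1.** Let $d=2$, let $w$ be a complicated function, and let $A$ be a large integer. The shear $p_2\mapsto p_2+w(q_1)/A$ has small derivatives. Its commutator with the linear map $p_1\mapsto p_1+Ap_2$ is the symplectic shear $p_1\mapsto p_1+w(q_1)$. That linear map is a product of $O(\log A)$ unit shears. So information stored at amplitude $1/A$ is recovered at depth $\log A$. However, the layers used here are not all symplectic.

We prove that symplectic layers cannot amplify stored information in this way, if the result has to be uniformly accurate.

**Theorem 1 (informal version of Theorem 4).** *Let $d\ge2$ and $m\ge s\ge5$. Consider near-identity maps of $\mathbb T^{2d}$ with a $C^{s+1}$ generating function, and layers (1) of any width whose first $m$ derivatives are bounded by one. The worst-case depth needed for error $\varepsilon$ is as follows.*

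| Layers | Error | Depth |
|---|---|---|
| symplectic | uniform | between two positive powers of $1/\varepsilon$ |
| volume-preserving | uniform | $O(\log\frac1\varepsilon)$ |
| symplectic | mean square | $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$ |

The reason is another form of linear error growth, which needs no integrability. Errors in a composition of symplectic maps add up when they are measured in Hofer's metric. So the potentials of a deep network can be rounded with only polynomial precision, and the rounded network still identifies the smooth map that the original one approximated. This limits how many maps a given depth can represent.

**Main contributions:**

- (Method) A counting principle for symplectic networks that does not involve their Lipschitz constants.
- (Separation) Exponential depth gaps for bounded layers: symplectic versus volume-preserving, and uniform versus mean-square error.
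- (Sharpness) The exact depth exponent for band-limited layers when $s\ge5$, and the resulting comparison with GFNN.

### 1.1 Related Works and Discussion

The density of compositions of symplectic shears is due to Turaev (2003), and on tori to Berger and Turaev (2022). It underlies the universality of SympNets (Jin et al., 2020) and HénonNets (Burby et al., 2020). Tapley (2024) gives further universality results and bounds the depth needed for linear maps. He (2026) analyzes single layers and reports experiments in which widening shear layers does not improve accuracy. We know of no earlier depth lower bound of the kind proved here.

For unconstrained networks, depth can give exponential savings (Telgarsky, 2016). It also lets a network read many digits from each weight (Yarotsky and Zhevnerchuk, 2020). Lower bounds by counting go back to Vitushkin and to Kolmogorov and Tikhomirov (1959). In the uniform norm, counting requires rounding each of $L$ layers to a precision exponentially small in $L$. This gives only a logarithmic lower bound in Theorem 1, and its second row shows that an argument ignoring symplecticity cannot do better.

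The metric we use is due to Hofer (1990), and the energy–capacity inequality on general manifolds to Lalonde and McDuff (1995). Closest in spirit are the theorem of Polterovich (2002) that Hamiltonian maps of tori are undistorted in finitely generated groups of such maps, and the use of symplectic rigidity in the study of integrators by Entov, Polterovich and Rosen (2010). The new step is to combine Hofer's metric with counting.

Our constructions borrow several ideas. Generating Hamiltonians by Poisson brackets of shears follows Berger and Turaev. Example 1 is a register trick in the style of Ben-Or and Cleve (1992), and the short words for integer matrices come from Lubotzky, Mozes and Raghunathan (2000). Lemma 4 recalls Kolmogorov's superposition theorem, and Lemma 7 is a Nash–Moser iteration. Flexibility in measure is familiar from Katok (1973) and Alberti (1991).

## 2. Methods

### 2.1 Generating Functions and Shear Layers

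Except where stated, the phase space is $\mathbb T^{2d}=\mathbb R^{2d}/\mathbb Z^{2d}$, as for the standard map. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_j$ for the largest sup norm of the partial derivatives of order at most $j$. A trigonometric polynomial has *degree* at most $\Lambda$ if its frequencies satisfy $|k|\le\Lambda$.

A small periodic function $S$ defines a symplectic map $f_S:(q,p)\mapsto(Q,P)$ by
$$p=P+\partial_qS(q,P),\qquad Q=q+\partial_PS(q,P).\tag{2}$$
A GFNN is such a map with $S$ given by a feedforward network. For an integer $s\ge1$, our latent maps form the class
$$\mathcal F_s=\{f_S:\ \|S\|_{s+1}\le 1/(100d)\}.$$

**Definition 1.** A *layer* is a map (1) in which $v(x)$ equals $Bx$ plus a smooth periodic function, with $B$ an integer matrix. It is symplectic exactly when
$$v(x)=Bx+c+\nabla V(x),$$
with $B$ symmetric, $c$ constant and $V$ periodic of mean zero. We call $V$ its *potential*. A layer is *$m$-regular* if all partial derivatives of $v$ of orders $1,\dots,m$ are bounded by $1$. The *depth* of a network is its number of layers.

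No restriction is placed on the number of neurons used to represent $v$.

### 2.2 Measuring Errors in Hofer's Metric

Let $X_H=(\partial_pH,-\partial_qH)$, and let $\varphi_H$ be its time-one map. The Hofer norm of a Hamiltonian diffeomorphism $h$ is
$$\|h\|_{\rm Hof}=\inf\int_0^1(\max H_t-\min H_t)\,dt,$$
where the infimum is over Hamiltonians generating $h$. On $\mathbb R^{2d}$ they are required to have compact support. This norm satisfies the triangle inequality and is invariant under conjugation by every symplectic diffeomorphism (Polterovich, 2001). The following consequence is standard.

**Lemma 1 (linear accumulation).** *Let $g_1,\dots,g_L$ be symplectic diffeomorphisms, and put $g_i'=g_i\circ\varphi_{U_i}$. Then $g=g_L\cdots g_1$ and $g'=g_L'\cdots g_1'$ satisfy*
$$\|g^{-1}g'\|_{\rm Hof}\le2\sum_i\|U_i\|_0 .$$

*Proof.* The partial products satisfy $G_i^{-1}G_i'=(G_{i-1}^{-1}\varphi_{U_i}G_{i-1})(G_{i-1}^{-1}G_{i-1}')$. Apply induction. ∎

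**Theorem 2 (energy–capacity inequality).** *If a Hamiltonian diffeomorphism $h$ maps a symplectically embedded ball of radius $r$ off itself, then $\|h\|_{\rm Hof}\ge\pi r^2/2$.*

*Proof.* See Lalonde and McDuff (1995). ∎

## 3. Depth Analysis

We first state the counting principle and then apply it. Proofs are in the Appendix. Uniform errors are measured on a domain $\Omega$. It is the whole torus, or the cube $[-1,2]^{2d}$ when networks act on $\mathbb R^{2d}$. In the second case $f_S$ is defined on $\mathbb R^{2d}$ by (2).

**Definition 2.** A set of symplectic diffeomorphisms is a *$\delta$-cluster* if any two members satisfy $g'=T\circ g\circ h$ on $\Omega$, where $T$ is a translation by at most $\delta$ and $\|h\|_{\rm Hof}\le\delta$.

Fix a smooth $\psi$ supported in $(0,1)^{2d}$ with $\psi(q,P)=P_1$ on $[\frac14,\frac34]^{2d}$. Put
$$\kappa_j=c_0\,j^{-2}2^{-js},\qquad \delta_j=2^{-j}\kappa_j/64 .$$
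Let $\xi_{j,a}$ be independent and uniform on $\{0,1\}$, and extend periodically the function
$$S(z)=\sum_{j\ge1}\ \sum_{a\in\{0,\dots,2^j-1\}^{2d}}\xi_{j,a}\,2^{-j}\kappa_j\,\psi(2^jz-a).\tag{3}$$
We fix $c_0\le1/100$ so small that $f_S\in\mathcal F_s$ for every choice of the $\xi_{j,a}$.

**Theorem 3 (counting principle).** *For each large $j$, let $\mathcal G_j$ be a union of at most $\exp(2^{2dj-1})$ sets that are $\delta_j$-clusters. Then almost surely, for all large $j$, every $g\in\mathcal G_j$ has uniform distance at least $\kappa_j/8$ from $f_S$.*

The idea is that changing one $\xi_{j,a}$ moves a small box off itself. A network close to the first map and a network close to the second inherit this displacement. By Theorem 2 they lie in different clusters. No derivative of either network enters the argument.

**Theorem 4 (the price of exact symplecticity).** *Let $m\ge s\ge1$ be integers, and set*
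$$\gamma_-=\frac ds\cdot\frac{2m+1-s}{m+1+d},\qquad \gamma_+=\frac ds\cdot\frac{2m+4-s}{m+1}.$$

*(a) For every $d\ge1$ there is $f\in\mathcal F_s$ such that, as $\varepsilon\to0$, every network of $m$-regular symplectic layers with uniform error at most $\varepsilon$ has depth at least $\varepsilon^{-\gamma_-+o(1)}$.*

*If $d\ge2$ and $s\ge5$, then every $f\in\mathcal F_s$ can be approximated*

*(b) uniformly within $\varepsilon$ by $\varepsilon^{-\gamma_++o(1)}$ symplectic $m$-regular layers;*

*(c) uniformly within $\varepsilon$ by $O(\log\frac1\varepsilon)$ layers that are $m$-regular but need not be symplectic;*

*(d) within $\varepsilon$ in $L^2$ by $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$ symplectic $m$-regular layers.*

**Remark 1.** One map serves for all small $\varepsilon$ in (a), and almost every map (3) will do. The same holds for the lower bounds below. The exponents in (a) and (b) do not coincide, but $\gamma_+/\gamma_-=1+O(d/m)$.

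**Remark 2.** Networks are usually trained in mean square, while the guarantee of Chen and Tao assumes uniform accuracy. Parts (a) and (d) show that these two kinds of accuracy can require exponentially different depths.

When the layers are restricted by frequency, the exponent can be found exactly. A potential of degree $\Lambda$ is a hidden layer of sinusoidal units with integer inner weights at most $\Lambda$.

**Theorem 5 (exact depth exponent).** *Let $d\ge1$, $s\ge5$ and $0\le\beta\le2$, and let $1\le\Lambda=\varepsilon^{-\beta/s+o(1)}$. Use symplectic layers whose potentials have degree at most $\Lambda$ and whose $v$ has first derivatives bounded by $1/\varepsilon$. Then depth*
$$\varepsilon^{-(2-\beta)d/s+o(1)}$$
*is sufficient for uniform error $\varepsilon$ for every $f\in\mathcal F_s$, and necessary for some $f\in\mathcal F_s$. Necessity holds for all $s\ge1$.*

**Corollary 1 (GFNN versus SympNets).** *Let $d\ge1$ and $s\ge5$, and consider uniform error $\varepsilon$ on $\mathcal F_s$.*

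*(a) A GFNN needs only one hidden layer of sinusoidal units with frequencies $O(\varepsilon^{-1/s})$. With the same frequencies, the SympNets of Theorem 5 need depth $\varepsilon^{-d/s+o(1)}$ in the worst case.*

*(b) A GFNN made of linear and sinusoidal units, each with incoming weights of total size at most $2$, needs only depth $O(\log\frac1\varepsilon)$. With bounded frequencies, the SympNets of Theorem 5 need depth $\varepsilon^{-2d/s+o(1)}$ in the worst case.*

The obstruction does not depend on periodicity. On $\mathbb R^{2d}$, consider layers (1) with
$$v(x)=Bx+c+\sum_i a_i\,w_i\,\sigma(w_i\cdot x+b_i),\qquad B=B^T\text{ real}.\tag{4}$$
Both the LA- and the G-SympNets of Jin et al. are compositions of these. The *hidden states* are the images of $\Omega$ under the partial compositions.

**Theorem 6 (Euclidean SympNets).** *Let $d,s\ge1$. In each case below there is $f\in\mathcal F_s$ for which the bound holds for all networks of layers (4) with uniform error at most $\varepsilon$ on $\Omega$.*

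*(a) Let $\sigma=\tanh$ and fix $R$. Suppose the hidden states, the entries of $B,c,w_i$, and the sum $\sum_i|a_i|$ in each layer are bounded by $R$. Then, at any width, the depth is at least $\varepsilon^{-2d/s+o(1)}$.*

*(b) Fix $K$ and a smooth $\sigma$ of at most linear growth. Suppose all parameters and hidden states are bounded by $\varepsilon^{-K}$. Then, at any depth, the number of parameters is at least $\varepsilon^{-2d/s+o(1)}$.*

**Remark 3.** Deep ReLU networks approximate $C^s$ functions of $2d$ variables with $\varepsilon^{-d/s+o(1)}$ parameters (Yarotsky and Zhevnerchuk, 2020). Part (b) excludes this faster rate for polynomially bounded SympNets, even when their weights have infinite precision.

**Remark 4.** All our lower bounds use the stated bounds on the layers. They make no claim about unbounded layers, and our results concern approximation only, not training.

## References

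Alberti, G. A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 1991.

Ben-Or, M. and Cleve, R. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

Berger, P. and Turaev, D. Generators of groups of Hamiltonian maps. arXiv:2210.14710, 2022.

Burby, J. W., Tang, Q., and Maulik, R. Fast neural Poincaré maps for toroidal magnetic fields. *Plasma Phys. Control. Fusion* 63, 2020.

Chen, R. and Tao, M. Data-driven prediction of general Hamiltonian dynamics via learning exactly-symplectic maps. *ICML*, 2021.

Dinh, L., Krueger, D., and Bengio, Y. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

Entov, M., Polterovich, L., and Rosen, D. Poisson brackets, quasi-states and symplectic integrators. *Discrete Contin. Dyn. Syst.* 28, 2010.

Hairer, E., Lubich, C., and Wanner, G. *Geometric Numerical Integration*. Springer, 2006.

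He, A. Q. Integrable building blocks for symplectic neural networks. arXiv:2610.25023, 2026.

Hofer, H. On the topological properties of symplectic maps. *Proc. Roy. Soc. Edinburgh A* 115, 1990.

Jin, P., Zhang, Z., Zhu, A., Tang, Y., and Karniadakis, G. E. SympNets. *Neural Networks* 132, 2020.

Katok, A. Ergodic perturbations of degenerate integrable Hamiltonian systems. *Math. USSR Izv.* 7, 1973.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

Lalonde, F. and McDuff, D. The geometry of symplectic energy. *Ann. of Math.* 141, 1995.

Lubotzky, A., Mozes, S., and Raghunathan, M. S. The word and Riemannian metrics on lattices of semisimple groups. *Publ. Math. IHÉS* 91, 2000.

Polterovich, L. *The Geometry of the Group of Symplectic Diffeomorphisms*. Birkhäuser, 2001.

Polterovich, L. Growth of maps, distortion in groups and symplectic geometry. *Invent. Math.* 150, 2002.

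Rubio de Francia, J. L. A Littlewood–Paley inequality for arbitrary intervals. *Rev. Mat. Iberoam.* 1, 1985.

Tapley, B. K. Symplectic neural networks based on dynamical systems. arXiv:2408.09821, 2024.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Turaev, D. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16, 2003.

Yarotsky, D. and Zhevnerchuk, A. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.

Yoshida, H. Construction of higher order symplectic integrators. *Phys. Lett. A* 150, 1990.

## Appendix A. Mathematical Proof

### A.1 Proof of Theorem 3

Fix $j$, and write $\kappa=\kappa_j$, $\rho=2^{-j}/16$ and $\delta=\delta_j=\kappa\rho/4$. Let $S,S'$ be two functions (3) whose coefficients agree outside level $j$, with $\xi_{j,a}=0$ and $\xi'_{j,a}=1$ for some $a$. Suppose $g$ and $g'$ are within $\kappa/8$ of $f_S$ and $f_{S'}$ respectively. We claim that they do not lie in a common $\delta$-cluster.

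On the cube $2^{-j}(a+[\frac14,\frac34]^{2d})$, the difference $S'-S$ is $\kappa P_1$ plus a constant. By (2),
$$f_{S'}(z)=f_S(z)+\kappa e_1\tag{5}$$
whenever the corresponding point $(q,P)$ lies in that cube. Here $e_1$ is the $Q_1$ direction. The map $(q,P)\mapsto(Q,P)$ differs from the identity by a $\frac1{50}$-Lipschitz map. Hence there is a point $w_0$ such that (5) holds whenever $|f_S(z)-w_0|\le2\rho$.

Let $\Pi$ be the box centered at $w_0$ with half-side $\kappa/4$ in the direction $e_1$ and $\rho$ in all others. Note that $\kappa\le\rho$. An area-preserving rescaling of $(Q_1,P_1)$ shows that $\Pi$ contains a symplectic ball of radius $\sqrt{\kappa\rho/4}=\sqrt\delta$.

Suppose $g'=Tgh$ on $\Omega$ as in Definition 2. For $w\in\Pi$, the point $z=g^{-1}(w)$ lies in $\Omega$. In the Euclidean case this follows from Brouwer's theorem, since $z\mapsto w+z-g(z)$ maps $\Omega$ into itself. We have $|f_S(z)-w|\le\kappa/8$, so (5) applies. As $ghg^{-1}(w)=T^{-1}g'(z)$,
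$$|ghg^{-1}(w)-w-\kappa e_1|\le\kappa/4+\delta<\kappa/2 .$$
Thus $ghg^{-1}$ maps $\Pi$ off itself. Theorem 2 gives $\|h\|_{\rm Hof}\ge\pi\delta/2>\delta$, a contradiction. This proves the claim.

Now condition on all levels other than $j$. Each cluster comes within $\kappa/8$ of at most one of the $2^{2^{2dj}}$ equally likely maps. The event $\operatorname{dist}(f_S,\mathcal G_j)<\kappa/8$ is open, hence measurable, and its probability is at most
$$\exp\big(-(\log2-\tfrac12)\,2^{2dj}\big).$$
The Borel–Cantelli lemma completes the proof. ∎

### A.2 Proof of the Lower Bounds

Given $\varepsilon$, choose $j$ with $\kappa_{j+1}\le8\varepsilon<\kappa_j$. Then $2^j=\varepsilon^{-1/s+o(1)}$ and $\delta_j=2^{-(s+1)j+o(j)}$. By Theorem 3 it suffices to count $\delta_j$-clusters. We pad with identity layers so that the depth is exactly $L$.

**Clusters on the torus.** Moving a translation past a layer shifts the argument of its potential and produces another translation. Our layer classes are invariant under such shifts. So every network is a translation composed with a network of the same class in which all $c=0$.

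Partition the admissible potentials into cells of uniform diameter at most $\delta/(2L)$. Partition the translations into cells of diameter at most $\delta$. Group together networks that have the same layer directions, the same matrices $B$, and the same cells. Corresponding layers then differ by $\varphi_U$ with $U=\pm(V'-V)$. By Lemma 1, each group is a $\delta$-cluster.

The matrix $B$ is the mean of $Dv$. A bound on $Dv$ therefore bounds both $B$ and $\nabla^2V$.

**Theorem 4(a).** There are boundedly many choices of $B$, and the potentials lie in a bounded subset of $C^{m+1}(\mathbb T^d)$. Such a set splits into $\exp(O(t^{-d/(m+1)}))$ cells of uniform diameter $t$ (Kolmogorov and Tikhomirov, 1959). The logarithm of the number of clusters is thus
$$O\big(L\,(L/\delta_j)^{d/(m+1)}+j\big).$$
This is at most $2^{2dj-1}$ for a depth
$$L=2^{jd(2m+1-s)/(m+1+d)-o(j)}=\varepsilon^{-\gamma_-+o(1)}.$$

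**Necessity in Theorem 5.** The case $\beta=2$ is trivial. Otherwise take a rational $\beta'\in(\beta,2)$. Allow degree $2^{\beta'j}$, first derivatives up to $8/\kappa_{j+1}$, and depth $L=\lfloor2^{(2-\beta')dj}/j^2\rfloor$. Each layer has $O(2^{\beta'dj})$ coefficients, and $O(j)$ bits per coefficient determine its cell. The logarithm of the number of clusters is $O(2^{2dj}/j)$. Theorem 3 applies almost surely to all rational $\beta'$ at once. Let $\beta'\downarrow\beta$.

**Theorem 6.** Now let $V$ be the full primitive of (4), with $V(0)=0$, and let $R$ bound the hidden states. Take two networks with the same layer directions, whose corresponding $V$ differ by at most $\delta/(2L)$ on $\{|x|\le R+1\}$. Write $g_i'=g_i\varphi_{U_i}$.

The flow of $U_i$ fixes the argument $x$ of $U_i$. So we can choose a compactly supported cutoff $0\le\chi_i\le1$ that vanishes for $|x|\ge R+1$ and equals $1$ near all unit-time trajectories of $U_i$ issuing from the hidden states of $g'$. Replacing $U_i$ by $\chi_iU_i$ leaves $g'$ unchanged on $\Omega$. Lemma 1 gives $g'=gh$ on $\Omega$ with $\|h\|_{\rm Hof}\le\delta$.

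In (a), the functions $V$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\{|x|\le R+1\}$. Rounding Taylor polynomials on finitely many small cubes splits them into $\exp(O(\log^{d+1}(1/t)))$ cells of diameter $t$. Theorem 3 therefore applies with $L=\lfloor2^{2dj}/j^{d+2}\rfloor$.

In (b), allow $W=\lfloor2^{2dj}/j^2\rfloor$ parameters. There are $e^{O(W)}$ architectures. On the relevant cube, each $V$ is Lipschitz in its parameters with constant $2^{O(j)}$. So $O(j)$ bits per parameter determine a cluster, and Theorem 3 applies again. ∎

### A.3 Approximating a Band-Limited Hamiltonian

From now on $s\ge5$. Fix $0<\theta\le1/100$. Let $\lambda$ be a large power of two. Let $\mu$ be a power of two with either $\mu=1$ or $\lambda^\theta\le\mu\le\lambda$. Put
$$\eta=\lambda^{-(1-2\theta)s}\le\lambda^{-4.9},\qquad \Lambda_0=\begin{cases}1,&\mu=1,\\ \mu^2\lambda^{2\theta},&\mu>1.\end{cases}$$
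All statements concern families indexed by $\lambda$, $\mu$ and the data. Constants in $O(\cdot)$ and $\lesssim$ are uniform over the family. They may depend on $d,s,\theta$, on orders of derivatives, and on the accuracy exponent $M$ below.

A *factor* is one of the following:

- a symplectic layer with $B=0$ whose potential has degree at most $\Lambda_0$ and satisfies
$$\|V\|_j\lesssim\lambda^{-\theta}+\lambda^{2+4\theta}\eta\,\Lambda_0^{\,j}\qquad(j\ge1);\tag{6}$$
- a matrix in $\mathrm{Sp}(2d,\mathbb Z)$ of size $\lambda^{O(1)}$ that is a product of $O(\log\lambda)$ linear symplectic layers with entries $O(\lambda^2)$.

A symplectic map is *realizable* if its derivatives of each order are $\lambda^{O(1)}$ and, for every $M$, it is within $O(\lambda^{-M})$ in $C^s$ of a product of $O(1)$ factors. By the chain rule, inverses and bounded products of realizable maps are realizable.

A Hamiltonian $H$ is *realizable* if $\varphi_{tH}$ is realizable for each fixed real $t$. If $H$ and $\Psi$ are realizable, so is $H\circ\Psi$, since its flow is $\Psi^{-1}\varphi_{tH}\Psi$. When $\mu>1$, an $O(\lambda^{-\theta})$ multiple of a fixed smooth function of $p$ is realizable, by truncating its Fourier series at degree $\Lambda_0$.

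For $1\le a,b\le\lambda^{O(1)}$, call $H$ *small at scale* $(a,b)$ if
$$|\partial_q^\alpha\partial_p^{\alpha'}H|\lesssim\lambda^{-\theta}a^{|\alpha|-1}b^{|\alpha'|-1}\qquad\text{whenever }|\alpha|+|\alpha'|\ge1,$$
where $|\alpha|$ is the order of the multi-index. We use the bracket $\{E,F\}=\partial_qE\cdot\partial_pF-\partial_pE\cdot\partial_qF$.

**Lemma 2.** *Among Hamiltonians that are small at a given scale, the realizable ones are closed under fixed linear combinations and Poisson brackets. A small $H$ is also realizable if, for every $M$, it is within $O(\lambda^{-M})$ in $C^{s+1}$ of a small realizable one.*

*Proof.* In the coordinates $(aq,bp)$, all these vector fields are $O(\lambda^{-\theta})$ in every $C^j$. Their flows have bounded derivatives, and depend on the vector field in a Lipschitz way in $C^s$. Returning to $(q,p)$ costs a fixed power of $\lambda$. This proves the last assertion.

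For sums, take a splitting method of order $N$ with real coefficients. Such methods exist for every $N$ (Yoshida, 1990; Hairer et al., 2006, Sections II.4–II.5). By Taylor expansion in the step size, the error of one step in the rescaled $C^s$ norm is $O(\lambda^{-\theta(N+1)})$.

For brackets, choose $c_0,\dots,c_N$ such that $\sum_lc_l\,y(l)=y'(0)$ for all polynomials $y$ of degree at most $N$. Taylor's formula for $t\mapsto E\circ\varphi_{tF}$ gives
$$\{E,F\}=\sum_lc_l\,E\circ\varphi_{lF}+O(\lambda^{-\theta N})$$
in every rescaled $C^j$ norm. Each summand is small and realizable, and $N$ is arbitrary. ∎

**Lemma 3.** *Let $k=(k^q,k^p)\in\mathbb Z^{2d}$ satisfy $|k|\lesssim\lambda$ and $\gcd(k^q_i,k^p_i)=1$ for some $i$. Then $c\cos(2\pi k\cdot z+b)$ is realizable whenever $|c|\lesssim\lambda^{-\theta}$.*

*Proof.* It suffices to find a matrix factor that turns $k\cdot z$ into a coordinate. Euclid's algorithm, performed by $O(\log\lambda)$ linear layers in the $(q_i,p_i)$ plane, reduces to the case $k^q_i=1$. These layers and their product have entries $O(\lambda)$.

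Put $u=k^p-e_i$, and define the symmetric matrices
$$B=ue_i^T+e_iu^T-(u\cdot k^q)e_ie_i^T,\qquad B'=k^qe_i^T+e_i(k^q)^T-e_ie_i^T .$$
Then $Bk^q=u$ and $B'e_i=k^q$. The two layers $Q=q+Bp$ and $P=p+B'Q$ give $P_i=k\cdot z$. ∎

The next lemma stores a function of $2d$ variables and degree $\mu$ in potentials of $d$ variables and degree about $\mu^2$.

**Lemma 4.** *Let $\mu>1$. Every real trigonometric polynomial $E$ of degree $O(\mu)$ with $\|E\|_0\lesssim\lambda^{2+2\theta}\mu^{-2}\eta$ is realizable.*

*Proof.* Put $A=\lceil\mu\lambda^\theta\rceil$. Fix a finite smooth partition of unity on $\mathbb T^d$ subordinate to coordinate charts. For each member $\chi$, cutting off $\frac12\,y\cdot y$ gives a smooth periodic $W$ with $\nabla W(y)\equiv y\pmod{\mathbb Z^d}$ on $\operatorname{supp}\chi$.

By Bernstein's inequality, the functions $\chi(p+Aq)E(q,p)$ are small at scale $(A,A)$. Their sum is $E$, so it suffices to realize each of them.

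The change of variables
$$y=p+Aq,\qquad x=q-\nabla W(y)/A$$
is realizable. On $\operatorname{supp}\chi$ we have $p\equiv-Ax$, so our function becomes
$$\chi(y)\,E\big(x+\nabla W(y)/A,\,-Ax\big).$$
Put $a=\mu A$. This function is small at scale $(a,1)$. Expand it to order $N$ in the first argument of $E$. The remainder is $O(\lambda^{-\theta N}a^{s+1})$ in $C^{s+1}$. The terms are products $F(y)Z(x)$, where
$$F=\chi\,(\nabla W)^\alpha/\alpha!,\qquad Z(x)=A^{-|\alpha|}(\partial_q^\alpha E)(x,-Ax).$$
Here $F$ is a fixed smooth function, and $Z$ has degree $O(a)$ and sup norm $O(\|E\|_0)$. For large $\lambda$ its degree is at most $\Lambda_0$. By Lemma 2 it remains to realize each $FZ$.

Write $Z=\bar Z+\Delta U$, where $\bar Z$ is constant and $U$ has mean zero. The Green's function of the torus and its gradient are integrable, so $\|U\|_1\lesssim\|E\|_0$. The term $\bar ZF(y)$ is small and realizable.

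Let $u_1,\dots,u_{2d}$ be the functions $\frac1{2\pi}\cos2\pi y_i$ and $\frac1{2\pi}\sin2\pi y_i$. They satisfy $\sum_l\nabla u_l\nabla u_l^T=I$ and $\sum_lu_l\nabla u_l=0$. With $\tau=\lambda^{-\theta}/a$, it follows that
$$F\,\Delta U=\sum_l\nabla u_l^T\,(\nabla^2U)\,\nabla(Fu_l)=\sum_l\big\{\{\tau^{-2}U,\ \tau u_l\},\ \tau Fu_l\big\}.$$
The functions $\tau u_l$ and $\tau Fu_l$ are realizable and small at scale $(a,1)$. Moreover,
$$\|\tau^{-2}U\|_1\lesssim\lambda^{2+4\theta}\eta\,\Lambda_0\le\lambda^{-\theta}.$$
By Bernstein's inequality, $\tau^{-2}U$ is small at the same scale and satisfies (6). Hence it is realizable, and Lemma 2 finishes the proof. ∎

For $I\subset\mathbb Z^{2d}$, let $P_I$ be the Fourier projection onto $I$, and put $H_I=\operatorname{Re}P_IH$.

**Lemma 5.** *Let $I\subset[-\lambda,\lambda)^{2d}$ be a cube with $\mu$ lattice points per side. If $\|P_IH\|_0\lesssim\lambda^\theta\eta$, then $H_I$ is realizable.*

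*Proof.* Write $\mathbf e_k=e^{2\pi ik\cdot z}$ and $\omega(k,l)=k^q\cdot l^p-k^p\cdot l^q$, so that $\{\mathbf e_k,\mathbf e_l\}=-4\pi^2\omega(k,l)\mathbf e_{k+l}$. We look for a representation
$$P_IH=\{\lambda^{-2-\theta}\mathbf e_{k'},\ E\},\qquad\|E\|_0\lesssim\lambda^{2+2\theta}\mu^{-2}\eta,\tag{7}$$
where $k'$ is as in Lemma 3, and $E$ has degree $O(\lambda)$ and realizable real and imaginary parts. The real and imaginary parts of both entries are then small at scale $(\lambda,\lambda)$. Taking real parts in (7) and applying Lemma 2 proves the claim.

Suppose $\mu=1$ and $I=\{k\}$. The case $k=0$ is trivial. Otherwise choose $i$ with $(k_i^q,k_i^p)\ne0$. For signs $\varsigma,\varsigma'$, set
$$k'=(k^q-\varsigma e_i,\ \varsigma'e_i),\qquad k''=(\varsigma e_i,\ k^p-\varsigma'e_i).$$
Both vectors are as in Lemma 3, and their sum is $k$. The integer
$$\omega(k',k'')=k^q\cdot k^p-\varsigma'k_i^q-\varsigma k_i^p$$
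is nonzero for some choice of signs. So (7) holds with $E$ a multiple of $\mathbf e_{k''}$.

Suppose $\mu>1$. Take $k_*\in I$ and put $R=|k_*|$. If $R\le100d\mu$, Lemma 4 applies directly to $H_I$. Otherwise choose a coordinate of $k_*$ of size $R$, and let $e$ be the unit vector of the conjugate coordinate. Choose an integer $t\in[10d\mu,20d\mu]$ such that these two coordinates of $k'=k_*+te$ are coprime.

Such a $t$ exists for large $\lambda$. By inclusion–exclusion, $n$ consecutive integers include at least $n\phi(R)/R-2^{\nu(R)}$ that are coprime to $R$. Here $\phi$ is Euler's function and $\nu$ counts prime divisors. Both $R/\phi(R)$ and $2^{\nu(R)}$ are $R^{o(1)}$, while $\mu\ge\lambda^\theta$.

For every real vector $k$ with $|k-k_*|\le2\mu$, we have
$$|\omega(k',k)|\ge tR-2d\,(1.2R)(2\mu)\ge5dR\mu .$$
Multiply $1/\omega(k',k)$ by a smooth cutoff that is supported in this region and equals $1$ on $I$. The result is $(R\mu)^{-1}$ times a function of $(k-k_*)/\mu$ with uniformly bounded support and derivatives. As a Fourier multiplier it therefore has norm $O(\mu^{-2})$ on $L^\infty$. Hence
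$$E=-\frac{\lambda^{2+\theta}}{4\pi^2}\sum_{k\in I}\frac{\hat H(k)}{\omega(k',k)}\,\mathbf e_{k-k'}$$
satisfies (7). It has degree $O(\mu)$, so Lemma 4 applies to its real and imaginary parts. ∎

**Lemma 6.** *Let $H$ be a real trigonometric polynomial of mean zero and degree less than $\lambda$, with $\|X_H\|_0\le\eta$. Then some product $G$ of $O((\lambda/\mu)^{2d})$ factors satisfies*
$$\|G-\mathrm{id}-X_H\|_j\lesssim\lambda^{j-s}\qquad(0\le j\le s).$$

*Proof.* Halve the frequency cube $[-\lambda,\lambda)^{2d}$ repeatedly, one coordinate at a time, until the pieces are cubes of side $\mu$. This gives a binary tree of height $\bar\ell\lesssim\log\lambda$. We number its levels from the leaves.

*A square function bound.* The boxes $I$ of one level are translates of each other, and
$$\sum_I|P_Iu(z)|^2\lesssim(\log\lambda)^{4d}\|u\|_0^2 .\tag{8}$$
This is an elementary relative of the inequality of Rubio de Francia (1985). Let $\mathcal D$ be the Dirichlet kernel of one box, with side lengths $n_i$. Average the function $y\mapsto u(z-y)\mathcal D(y)$ over the subgroup $\prod_i(n_i^{-1}\mathbb Z/\mathbb Z)$. The numbers $P_Iu(z)$ are distinct Fourier coefficients of this average. The average is bounded by $C\|u\|_0\prod_i\log(2n_i)$, so Bessel's inequality gives (8).

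Since $\|H\|_0\lesssim\eta$, estimate (8) shows that Lemma 5 applies to every leaf.

*Composing the exact flows.* Fix a real point $z$. Let $n_I$ be the supremum of $|X_{H_I}|$ on the complex polydisc of radius $3/\lambda$ about $z$, where $H_I=\frac12(P_IH+P_{-I}H)$. By Bernstein's inequality, $\|X_H(\cdot+iy)\|_0\lesssim\eta$ for $|y|\le4/\lambda$. Applying (8) to these functions and using the mean value inequality gives, on each level,
$$\sum_In_I^2\le\Sigma^2,\qquad\Sigma=C\eta\log^{2d}\lambda .$$

Put $\Phi_I=\varphi_{H_I}$ at a leaf, and $\Phi_I=\Phi_{I''}\Phi_{I'}$ at a node with children $I',I''$. At level $\ell$, let $r_I$ be the supremum of $|\Phi_I-\mathrm{id}-X_{H_I}|$ on the polydisc of radius $(2-\ell/\bar\ell)/\lambda$. Cauchy's estimate gives $r_I\lesssim\lambda n_I^2$ at the leaves. It also gives
$$r_I\le r_{I'}+r_{I''}+C\lambda\,n_{I''}(n_{I'}+r_{I'}),$$
provided that $n_{I'}+r_{I'}\le1/(\bar\ell\lambda)$. The sums $\mathcal R_\ell=\sum_Ir_I$ over the levels therefore satisfy
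$$\mathcal R_{\ell+1}\le(1+C\lambda\Sigma)\mathcal R_\ell+C\lambda\Sigma^2.$$
Since $\bar\ell\lambda\Sigma\to0$, induction gives $\mathcal R_\ell\lesssim\bar\ell\lambda\Sigma^2=o(\Sigma)$, and the proviso holds at each step. As $\bar\ell\lambda\Sigma^2\le\lambda^{-s}$, Cauchy's estimate shows that the root map $\Phi$ satisfies the bounds claimed for $G$.

*Replacing flows by factors.* Number the leaf flows $\varphi_i$ in order, and put $\Psi_i=\varphi_i\cdots\varphi_1$. Each $\Psi_i$ is a product of at most $\bar\ell$ maps $\Phi_I$. So it is within $2\bar\ell\Sigma=o(1/\lambda)$ of the identity on the complex strip of width $1/(2\lambda)$. Thus $\Psi_i^{\pm1}$ have derivatives of size $\lambda^{O(1)}$.

Replace each $\varphi_i$ by a product $G_i$ of $O(1)$ factors with $C^s$ error $O(\lambda^{-M})$, and let $G$ be their composition. As in Lemma 1, $\Phi^{-1}G$ is the product of the maps $\Psi_{i-1}^{-1}\varphi_i^{-1}G_i\Psi_{i-1}$. There are $O(\lambda^{2d})$ of them. Each is within $O(\lambda^{C-M})$ of the identity in $C^s$, with $C$ independent of $M$. Taking $M$ large gives $\|G-\Phi\|_s\lesssim\lambda^{-s}$. ∎

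### A.4 Iteration over Frequencies

Let $\lambda_0$ be a large constant. Let $\lambda_{n+1}$ be the power of two in $[\lambda_n^{1+\theta},2\lambda_n^{1+\theta})$. For each $\lambda_n$, choose any admissible $\mu$.

**Lemma 7.** *For small $\varepsilon$, every $f\in\mathcal F_s$ is uniformly within $\varepsilon$ of a composition of $O(1)$ chains $T_nG_n\cdots T_1G_1$. Here each $T_i$ is a translation, each $G_i$ is a product of factors as in Lemma 6 with $\lambda=\lambda_i$, and*
$$\lambda_n\le\lambda_*:=\varepsilon^{-(1+2\theta)/s}.$$
*In particular, $n=O(\log\log\frac1\varepsilon)$ and $\sum_{i\le n}\log\lambda_i=O(\log\frac1\varepsilon)$.*

*Proof.* Suppose $r=\mathrm{id}+u$ is symplectic, with $u$ periodic and
$$\|u\|_0\le K\lambda_n^{-s},\qquad\|u\|_s\le K,\qquad1\le K\le\lambda_n^\theta.\tag{9}$$
By interpolation, $\|u\|_j\lesssim K\lambda_n^{j-s}$. In the variables $\lambda_nz$, the map $r$ is thus $C^s$-close to the identity. So the inverse function theorem and the chain rule apply with constants independent of $K$.

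Write $r(q,p)=(Q,P)$ and define $Y(q,P)=u(q,p)$. Since $r$ is symplectic, the form $(p-P)\,dq+(Q-q)\,dP$ is closed. Hence $Y=c+X_S$, with $c$ constant and $S$ periodic of mean zero. With $\lambda=\lambda_{n+1}$, we have
$$\|Y\|_s\lesssim K,\qquad\|Y-u\|_0\lesssim\|u\|_1\|u\|_0\lesssim\lambda^{-s}.$$

Obtain $H$ from $S$ by a smooth Fourier cutoff to degree less than $\lambda$. The standard smoothing estimates give
$$\|X_H\|_0\lesssim K\lambda_n^{-s},\qquad\|X_H\|_s\lesssim K,\qquad\|X_S-X_H\|_0\lesssim K\lambda^{-s}.$$
The first quantity is at most $\eta$ when $\lambda_0$ is large. Take $G$ from Lemma 6, and let $T$ be the translation by $c$. Then $\|r-TG\|_0\lesssim K\lambda^{-s}$ and $\|r-TG\|_s\lesssim K$.

In the variables $\lambda z$, the map $TG$ is $C^s$-close to the identity. Therefore
$$r_+=r\circ(TG)^{-1}=\mathrm{id}+(r-TG)\circ(TG)^{-1}$$
satisfies the first two bounds of (9) at index $n+1$, with $C_*K$ in place of $K$. The constant $C_*$ does not depend on $n$, $K$ or $\lambda_0$.

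For fixed $K_0$ and large $\lambda_0$, we have $C_*^nK_0\le\lambda_n^\theta$ for all $n$. So the step can be repeated indefinitely. After $n$ steps, the chain is uniformly within $\lambda_n^{\theta-s}$ of the initial map. This reaches any fixed multiple of $\varepsilon$ while $\lambda_n\le\lambda_*$.

To start, write $f=f_S$ as the product of the $J$ maps $f_{(i+1)S/J}\circ f_{iS/J}^{-1}$. Their displacements are bounded in $C^s$ by some $K_0$ independent of $J$, and are $O(1/J)$ in $C^0$. A large fixed $J$ gives (9) at $n=0$. These maps are uniformly Lipschitz, so it suffices to approximate each within a fixed multiple of $\varepsilon$. ∎

### A.5 Proof of the Upper Bounds

**Sufficiency in Theorem 5.** If $\beta=0$, take $\mu=1$ at every stage. The potentials have degree $1$, and the depth is $O(\lambda_*^{2d}\log^2\lambda_*)$.

If $\beta>0$, let $\mu_*$ be the largest power of two with $\mu_*^2\lambda_*^{2\theta}\le\Lambda$, and take $\mu=\min(\lambda_n,\mu_*)$. This is admissible for small $\theta$, and it gives $\Lambda_0\le\Lambda$. The depth is
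$$O\big((1+\lambda_*/\mu_*)^{2d}\log^2\lambda_*\big)\le\varepsilon^{-(2-\beta)d/s-O(\theta)}.$$
In both cases, the definition of a factor shows that all first derivatives are $O(\lambda_*^2)$, which is below $1/\varepsilon$. Since $\theta$ is arbitrary, the theorem follows. ∎

For Theorem 4 we use the following case of the theorem of Lubotzky, Mozes and Raghunathan (2000). *If $d\ge2$, every element $M$ of $\mathrm{SL}(2d,\mathbb Z)$ or $\mathrm{Sp}(2d,\mathbb Z)$ is a word of length $O(\log(2+\|M\|))$ in any fixed finite generating set of that group.* The linear layers with entries in $\{0,\pm1\}$ generate the first group, and the symplectic ones among them generate the second. All of these layers are $m$-regular. So every matrix factor costs $O(\log\lambda)$ symplectic $m$-regular layers. A translation costs two.

**Theorem 4(b).** Fix $0<\nu<(s-2)/(2m+2)$. At each stage let $\mu$ be the largest power of two not exceeding $\lambda^\nu$. By (6),
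$$\|V\|_{m+1}\lesssim\lambda^{-\theta}+\lambda^{2-s+2\nu(m+1)+O(\theta)} .$$
For small $\theta$ and large $\lambda_0$, every nonlinear factor is therefore $m$-regular. The depth is $O(\lambda_*^{2d(1-\nu)}\log^2\lambda_*)$. Letting $\theta\downarrow0$ and then $\nu\uparrow(s-2)/(2m+2)$ gives the exponent $\gamma_+$. ∎

**Theorem 4(c).** Take $\mu=\lambda$, so that each stage has $O(1)$ factors. Consider a nonlinear factor $p\mapsto p+v(q)$; the other direction is symmetric. By (6), $\|v\|_m\le A$ for an integer $A=\lambda^{O(1)}$. For each $i$ choose $l\ne i$, and apply in turn
$$p_i\mapsto p_i-Ap_l,\quad p_l\mapsto p_l+\frac{v_i(q)}A,\quad p_i\mapsto p_i+Ap_l,\quad p_l\mapsto p_l-\frac{v_i(q)}A .$$
The result is exactly $p_i\mapsto p_i+v_i(q)$. The second and fourth maps are $m$-regular layers. The first and third lie in $\mathrm{SL}(2d,\mathbb Z)$ and cost $O(\log\lambda)$ such layers. The total depth is $O(\sum_n\log\lambda_n)=O(\log\frac1\varepsilon)$. ∎

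**Theorem 4(d).** Again take $\mu=\lambda$, now with accuracy $\varepsilon/2$. There are $O(\log\log\frac1\varepsilon)$ factors, and the product of their Lipschitz constants is $\varepsilon^{-O(1)}$. Put $\varrho=\varepsilon^{C}$ with $C$ large. We will replace each nonlinear factor by $O(\log\frac1\varepsilon)$ symplectic $m$-regular layers, with error $O(\varrho)$ outside a set of measure $O(\varrho)$.

This suffices. All the maps preserve volume, so the exceptional inputs have total measure $O(\varrho\log\log\frac1\varepsilon)$. On the remaining inputs, the accumulated error is $\varrho\,\varepsilon^{-O(1)}$.

Consider the factor $p\mapsto p+\nabla V(q)$, where $\|V\|_{m+1}\le1/\varrho$. Choose a smooth, odd, periodic $\zeta_0$ with $|\zeta_0|\le1$, $\|\zeta_0\|_m\lesssim\varrho^{-m}$, and $\zeta_0(t)=t$ for $|t|\le\frac12-\varrho$. Then $\zeta(y)=(\zeta_0(y_i))_i$ is the gradient of a periodic function. With $\tau=\varrho^{m+3}$ and $A=\lceil\tau^{-1}\varrho^{-3}\rceil$, apply the six symplectic layers
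$$\begin{aligned}y&=p+Aq,& y_1&=y+\frac{\nabla V(q)}{A\tau},& q_1&=q-\tau\zeta(y_1),\\ y_2&=y_1-\frac{\nabla V(q_1)}{A\tau},& q_2&=q_1+\tau\zeta(y_2),& p_2&=y_2-Aq_2 .\end{aligned}$$
The four nonlinear layers are $m$-regular. The two linear ones cost $O(\log\frac1\varepsilon)$ symplectic $m$-regular layers.

Both $y_1$ and $y_2$ are within $2\varrho^2$ of $y$. Outside a set of measure $O(\varrho)$, they therefore lie in the same linear piece of $\zeta$. There,
$$q_2-q=-\frac{\nabla V(q_1)}A=O(\varrho),$$
and, since $|q_1-q|\le\tau$,
$$p_2-p=\nabla V(q_1)+\frac{\nabla V(q)-\nabla V(q_1)}{A\tau}=\nabla V(q)+O(\varrho).$$
This is the required replacement. ∎

**Corollary 1.** The statements about SympNets are Theorem 5 with $\beta=1$ and $\beta=0$.

For GFNN, let $\tilde S$ be a smooth Fourier cutoff of $S$ at degree $\lambda=C\varepsilon^{-1/s}$. Then $\|S-\tilde S\|_1\lesssim\lambda^{-s}$ and $\|S-\tilde S\|_2\to0$. So the implicit equation (2) for $\tilde S$ is still a contraction, and $f_{\tilde S}$ is within $\varepsilon$ of $f_S$ for large $C$. The function $\tilde S$ is one hidden layer of units $\cos(2\pi k\cdot z+b)$ with outer weights at most $1$. This proves (a).

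For (b), compute each $k\cdot z$ by $O(\log\lambda)$ doublings and additions, apply the sinusoidal units, and add the outputs along a binary tree. ∎
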